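\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\title{Regularized nuclear norm minimization beyond the sharp restricted isometry bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subparagraph{Abstract.}
Regularized nuclear norm minimization (RNNM) robustly recovers all nearly rank-$k$ matrices when the restricted isometry constant (RIC) $\delta_{tk}$ is below a known sharp bound $\delta^{*}(t)$. We prove that, for every $t>0$, recovery continues strictly above this bound for all but an exponentially small fraction of singular subspaces. For matrices of bounded aspect ratio there is a margin $\eta>0$, independent of the rank and the dimensions, such that $\delta_{tk}\le\delta^{*}(t)+\eta$ gives the usual error estimates whenever $1/\eta\le k\le\eta n_{1}$, where $n_{1}$ is the smaller dimension. Nothing else is assumed about the measurement map. For small $t$ we also find the order of the gain: $\delta^{*}(t)\approx t/4$ can be replaced by a constant multiple of $\sqrt{t}$, and by nothing of larger order.

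\section{Introduction}
Many tasks in imaging, statistics and machine learning require an approximately low-rank matrix $X\in\R^{n_{1}\times n_{2}}$ to be estimated from
\begin{align*}
\bm{b}=\A(X)+\bm{n},
\end{align*}
where $\A:\R^{n_{1}\times n_{2}}\to\R^{m}$ is linear and $\bm{n}$ is noise. One may minimize the nuclear norm subject to a bound on the residual, or solve the RNNM model
\begin{align}\label{rnnm}
X^{\sharp}\in\arg\min_{Z}~\|Z\|_{*}+\frac{1}{2\lambda}\|\bm{b}-\A(Z)\|_{2}^{2},\qquad\lambda>0.
\end{align}
Both are usually analyzed through the restricted isometry property (RIP).

\begin{definition}[\cite{CP11}]
The RIC $\delta_{s}$ of $\A$ is the least $\delta\ge0$ such that $\big|\|\A(Z)\|_{2}^{2}-\|Z\|_{F}^{2}\big|\le\delta\|Z\|_{F}^{2}$ whenever $\rank Z\le\lceil s\rceil$.
\end{definition}

For the constrained model, Cai and Zhang \cite{CZ14} and Zhang and Li \cite{ZL18} identified the sharp condition for recovering all rank-$k$ matrices:
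\begin{align}\label{sharp}
\delta_{tk}<\delta^{*}(t):=\begin{cases}t/(4-t),&0<t<4/3,\\ \sqrt{(t-1)/t},&t\ge4/3.\end{cases}
\end{align}
An RIP analysis of \eqref{rnnm} was given by Cand\`es and Plan \cite{CP11}. Wang, Zhang and Wang \cite[Theorem 3.1]{WZW} then proved that, if $t>1$, $\delta_{tk}<\sqrt{(t-1)/t}$ and $\|\bm{n}\|_{2}\le\epsilon$, then
\begin{align}\label{goal}
\begin{split}
\|\A(X^{\sharp}-X)\|_{2}&\le C\Big(\frac{\Delta}{\sqrt{k}}+\sqrt{k}\lambda+\epsilon\Big),\\
\|X^{\sharp}-X\|_{F}&\le C\Big(\frac{\Delta}{\sqrt{k}}+\sqrt{k}\lambda+\frac{\epsilon^{2}}{\sqrt{k}\lambda}\Big),
\end{split}
\end{align}
with $\Delta=\|X-X_{[k]}\|_{*}$ and $X_{[k]}$ a best rank-$k$ approximation of $X$. They treated $0<t\le1$ under a condition more restrictive than \eqref{sharp}. The best RIC condition we know for \eqref{rnnm} is due to R.~Y.~Zhang \cite{Z26}. Under \eqref{sharp}, for every $t$, he obtained $\|X^{\sharp}-X\|_{F}\le C\sqrt{k}\lambda$ for rank-$k$ matrices and $\lambda\ge C\|\A^{*}(\bm{n})\|$. He also gave counterexamples with $\delta_{tk}\le\delta^{*}(t)+1/k$. The Frobenius error constants in both papers diverge as $\delta_{tk}$ approaches the bound.

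Any guarantee that goes a fixed distance past \eqref{sharp} must therefore exclude some matrices. It is a familiar idea that typical signals are easier than the worst ones. For sparse vectors, Tropp \cite{T08} and Cand\`es and Plan \cite{CP09} showed this under bounds on the coherence and the spectral norm of the design. Cand\`es and Recht \cite{CR09} used uniformly distributed singular vectors together with randomly sampled entries. We ask whether a bound on the RIC alone suffices to pass \eqref{sharp} for typical matrices.

We make two contributions. First, we show that it does at every order $t>0$: the estimates \eqref{goal}, and the rate of \cite{Z26}, hold under $\delta_{tk}\le\delta^{*}(t)+\eta$ outside a set of singular subspaces of measure at most $e^{-\eta kn_{1}}$. For example, $\delta_{2k}$ may exceed $1/\sqrt2$ by a fixed amount. Second, for small $t$ we give an explicit condition of the optimal order $\sqrt{t}$.

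Section \ref{s2} collects notation and lemmas. Section \ref{s3} proves the guarantee for all $t>0$, and Section \ref{s4} proves the explicit estimate. Section \ref{s5} describes what remains open.

\section{Notations and preliminaries}\label{s2}
\subsection{Notations}
We take $n_{1}\le n_{2}$ and put $\bar n=n_{1}+n_{2}$ and $s=\lceil tk\rceil$. The spectral norm is $\|\cdot\|$. We write $\M=\A^{*}\A$ and $\cE=\M-\mathrm{Id}$. A \emph{frame} is a matrix with $k$ orthonormal columns. A \emph{uniform pair} consists of random frames $U\in\R^{n_{1}\times k}$ and $V\in\R^{n_{2}\times k}$, each Haar distributed. They need not be independent. We set $P_{1}=I-UU^{T}$ and $P_{2}=I-VV^{T}$. For $X_{0}=USV^{T}$, Mirsky's inequality and the pinching inequality give, respectively,
\begin{align}
\|X_{0}+H\|_{*}-\|X_{0}\|_{*}&\ge\|H-H_{[k]}\|_{*}-\|H_{[k]}\|_{*},\label{mirsky}\\
\|X_{0}+H\|_{*}-\|X_{0}\|_{*}&\ge\|P_{1}HP_{2}\|_{*}-\|U^{T}HV\|_{*}.\label{pinch}
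\end{align}
We say that the \emph{local robust null space property} (local RNSP) holds at $(U,V)$ with constants $\kappa,\beta>0$ if
\begin{align}\label{local}
\|USV^{T}+H\|_{*}-\|USV^{T}\|_{*}\ge\kappa\|H\|_{*}-\beta\sqrt{k}\|\A(H)\|_{2}\quad\text{for all }S,H.
\end{align}

\subsection{Three basic lemmas}
The first lemma lists standard consequences of the RIP. Part (i) is a variant of \cite[Lemma 4.1]{CZ13}.

\begin{lemma}\label{rip}
Let $s\ge2$ and $p=\lfloor s/2\rfloor$.
\begin{itemize}
\item[(i)] $\delta_{N}\le\big(1+2\frac{N-s}{s-1}\big)\delta_{s}$ for integers $N\ge s$.
\item[(ii)] If $Q$ is an orthogonal projection of rank at most $N$ and $Z=ZQ$, then $\|\cE(Z)Q\|_{F}\le\delta_{N}\|Z\|_{F}$. The same holds for projections on the left.
\item[(iii)] $|\langle\cE(Z),Z'\rangle|\le\delta_{s}\|Z\|_{F}\|Z'\|_{F}$ if $\rank Z+\rank Z'\le s$.
\item[(iv)] Split the SVD of $H$ into consecutive blocks $H_{1},H_{2},\dots$ of $p$ terms, and let $w=\sum_{i}\|H_{i}\|_{F}$. If $\delta_{s}<1$, then
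\begin{align*}
w\le\frac{\sqrt2\|\A(H)\|_{2}+\|H\|_{*}/\sqrt{p}}{1-\delta_{s}},\qquad\|H\|_{F}\le\|\A(H)\|_{2}+\sqrt{\delta_{s}}\,w.
\end{align*}
\end{itemize}
\end{lemma}
\begin{proof}
For (i), let $Z=\sum_{i\le N}Z_{i}$ be an SVD and let $Z_{I}$ be the sum over a uniform $s$-subset. Then
\begin{align*}
\E\langle\cE(Z_{I}),Z_{I}\rangle=\frac{s(s-1)}{N(N-1)}\langle\cE(Z),Z\rangle+\frac{s(N-s)}{N(N-1)}\sum_{i}\langle\cE(Z_{i}),Z_{i}\rangle.
\end{align*}
Apply the RIP to $Z_{I}$ and to each $Z_{i}$. For (ii), the compression of $\cE$ to the space $\{Z:Z=ZQ\}$ is self-adjoint and has norm at most $\delta_{N}$. Part (iii) follows by polarization. For (iv), combine $w\le\|H_{1}\|_{F}+\|H\|_{*}/\sqrt p$ with the following consequences of (iii): $\|H_{1}\|_{F}\le\sqrt2\|\A(H)\|_{2}+\delta_{s}w$ and $\|H\|_{F}^{2}\le\|\A(H)\|_{2}^{2}+\delta_{s}w^{2}$.
\end{proof}

The second lemma contains all that we use about the distribution of the frames.

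\begin{lemma}\label{haar}
Let $\nu=n_{1}-k+1$. Either frame $U$ of a uniform pair satisfies $\E e^{\langle U,Y\rangle}\le e^{\|Y\|_{F}^{2}/(2\nu)}$ for all $Y$. If $\|J\|\le1$, then $\E e^{\nu\|JU\|_{F}^{2}/4}\le2^{k\rank(J)/2}$.
\end{lemma}
\begin{proof}
Given the preceding columns, a column $\bm{u}$ is uniform on the unit sphere of a space of dimension at least $\nu$. Hence its conditional Laplace transform at $\bm{y}$ is at most $e^{\|\bm{y}\|_{2}^{2}/(2\nu)}$, and the first bound follows. With $\Gamma$ standard Gaussian, the second expectation equals $\E e^{\sqrt{\nu/2}\langle U,J^{T}\Gamma\rangle}\le\E e^{\|J^{T}\Gamma\|_{F}^{2}/4}\le2^{k\rank(J)/2}$.
\end{proof}

The third lemma turns \eqref{local} into error estimates, by the argument of \cite{WZW}.

\begin{lemma}\label{error}
Assume \eqref{local}, $s\ge2$ and $\delta_{s}<1$. Let $\bm{n}=\bm{n}'+\bm{n}''$ with $\|\bm{n}'\|_{2}\le\epsilon$ and $\|\A^{*}(\bm{n}'')\|\le\kappa\lambda/2$. Put $\Delta=\min_{S}\|X-USV^{T}\|_{*}$, $\Lambda=\beta\sqrt{k}\lambda+\epsilon$ and $H=X^{\sharp}-X$. Then
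\begin{gather*}
\|\A(H)\|_{2}\le2\Lambda+\frac{2\lambda\Delta}{\Lambda},\qquad\|H\|_{*}\le\frac{4\Delta+\Lambda^{2}/\lambda}{\kappa},\\
\|H\|_{F}\le\frac{3\|\A(H)\|_{2}+\sqrt{3\delta_{s}/s}\,\|H\|_{*}}{1-\delta_{s}}.
\end{gather*}
\end{lemma}
\begin{proof}
Let $u=\|\A(H)\|_{2}$. Comparing the objective at $X^{\sharp}$ and $X$, and using \eqref{local}, we get
\begin{align*}
\tfrac12u^{2}-\langle\bm{n},\A(H)\rangle\le\lambda(\|X\|_{*}-\|X^{\sharp}\|_{*})\le\lambda\big(\beta\sqrt{k}u-\kappa\|H\|_{*}+2\Delta\big).
\end{align*}
Thus $u^{2}+\kappa\lambda\|H\|_{*}\le2\Lambda u+4\lambda\Delta$, which gives the first two estimates. The third is Lemma \ref{rip}(iv) with $p\ge s/3$.
\end{proof}

\section{Performance guarantee above the sharp bound for every $t>0$}\label{s3}
Our main result is the following.

\begin{theorem}\label{main}
For every $t>0$ and $\gamma\ge1$ there are $\eta,C>0$, depending only on $t$ and $\gamma$, with the following property. Let $1/\eta\le k\le\eta n_{1}$ and $n_{2}\le\gamma n_{1}$, and let $\A$ be any linear map with
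\begin{align}\label{cond}
\delta_{tk}\le\delta^{*}(t)+\eta.
\end{align}
Then a uniform pair $(U,V)$ satisfies \eqref{local} with $\kappa=\eta$ and $\beta=1/\eta$, with probability at least $1-e^{-\eta kn_{1}}$. For each such pair, \eqref{goal} holds with $\Delta=\min_{S}\|X-USV^{T}\|_{*}$, simultaneously for all $X$, all $\lambda>0$, all minimizers $X^{\sharp}$, and all $\bm{n}=\bm{n}'+\bm{n}''$ with $\|\bm{n}'\|_{2}\le\epsilon$ and $\|\A^{*}(\bm{n}'')\|\le\eta\lambda/2$.
\end{theorem}

\begin{remark}
If $U,V$ span the leading singular subspaces of $X$, then $\Delta=\|X-X_{[k]}\|_{*}$. The singular values, the tail and the noise may all depend on $\A$, $U$ and $V$. Taking $\bm{n}''=0$ gives the estimates of \cite{WZW}. Taking $\Delta=\epsilon=0$ gives the rate $\sqrt{k}\lambda$ of \cite{Z26}. The constants remain bounded as $\delta_{tk}$ crosses $\delta^{*}(t)$.
\end{remark}

\begin{remark}
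The exceptional set cannot be removed, by the counterexamples in \cite{CZ14,Z26}. Our proof is by contradiction and gives no numerical value of $\eta$. It shows that an approximate null vector that obstructs recovery near $\delta^{*}(t)$ is very rigid. As a result, its leading singular vectors lie close to one of a few small subspaces, and a uniform pair is almost orthogonal to all of these.
\end{remark}

For the rest of this section we fix $t$, write $\delta=\delta^{*}(t)$, and consider a sequence of maps with
\begin{align}\label{seq}
k\to\infty,\qquad k/n_{1}\to0,\qquad\delta_{tk}\le\delta+o(1).
\end{align}
The index of the sequence is suppressed. In the next two lemmas, $c,C>0$ depend only on $t$. Splitting an SVD into blocks gives
\begin{align}\label{bounded}
\|\A(Z)\|_{2}\le C\big(\|Z\|_{F}+\|Z\|_{*}/\sqrt{k}\big),\qquad\|(\A^{*}\bm{y})_{[k]}\|_{F}\le C\|\bm{y}\|_{2}.
\end{align}
We use the normalized forms
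\begin{align*}
(Z,Z')=\langle Z,Z'\rangle/k,\qquad|Z|^{2}=(Z,Z),\qquad\B(Z,Z')=(1+\delta)(Z,Z')-(\M Z,Z'),
\end{align*}
and write $\B(Z)=\B(Z,Z)$.

Call a sequence of pairs $(K,T)$ \emph{critical} if $K=L\Sigma R^{T}$, with frames $L,R$ and diagonal $\Sigma\succeq0$, and
\begin{align*}
|K|=1,\quad L^{T}T=0,\quad TR=0,\quad\|T\|\le1,\quad\|T\|_{*}\le\|K\|_{*},\quad\|\A(K+T)\|_{2}=o(\sqrt{k}).
\end{align*}
Write the SVD of $T$ as $\sum_{i}\sigma_{i}Z_{i}$, with $Z_{i}$ of rank one and unit norm. Let $\mu=1/t$ if $t\ge4/3$, and let $\mu=2\delta/t=(1+\delta)/2$ otherwise.

\begin{lemma}\label{rigid}
There is $c_{0}=c_{0}(t)>0$ such that every critical sequence satisfies:
\begin{itemize}
\item[(a)] $\|K\|_{*}=k-o(k)$, or equivalently $|K-LR^{T}|=o(1)$;
\item[(b)] $\|\M(T)R+\mu L\|_{F}^{2}+\|\M(T)^{T}L+\mu R\|_{F}^{2}=o(k)$;
\item[(c)] $\sum_{i}\sigma_{i}\big(\|\M(Z_{i})R\|_{F}^{2}+\|\M(Z_{i})^{T}L\|_{F}^{2}\big)=o(k)$;
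\item[(d)] $|(\M T,D)|\le\mu-4c_{0}+o(1)$ whenever $\|D\|_{*}\le k$ and $\|D\|=o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
We study near equality in a randomized form of the sparse representation argument of \cite{CZ14,ZL18}. A \emph{thinning} $\widehat{Y}$ of an SVD $Y=\sum_{i}y_{i}Y_{i}$ retains the terms independently with probabilities $\pi_{i}$, and divides each retained term by $\pi_{i}$. It has mean $Y$, and every quadratic form $f$ satisfies
\begin{align}\label{var}
\E f(\widehat{Y})=f(Y)+\sum_{i}y_{i}^{2}(\pi_{i}^{-1}-1)f(Y_{i}).
\end{align}
Let $K_{a}$ be the thinning of $K$ with $\pi_{i}=a$. Let $T_{b}$ be an independent thinning of $T$ with $\pi_{i}=b\sigma_{i}$. With $\tau=\|T\|_{*}/k\le\|K\|_{*}/k\le1$, we have $\E|K_{a}|^{2}=1/a$ and $\E|T_{b}|^{2}=\tau/b$. Note that $\tau\to1$ implies (a).

We always use two independent thinnings whose total number $N$ of retained terms has mean at most $tk$. Then $\E(N-s)_{+}^{2}=O(k)$, also conditionally on the retention of any one term. Let $Q$ project onto the span of the retained right singular vectors. By Lemma \ref{rip}(i),(ii), any linear combination $Z$ of the two thinnings with bounded deterministic coefficients satisfies
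\begin{align}\label{avg}
\E|\cE(Z)Q|^{2}\le\delta^{2}\E|Z|^{2}+o(1),\qquad\E\B(Z)\ge-o(1).
\end{align}
Put $\mu'=(\M K,K)=O(1)$. Criticality gives $(\M K,T)=-\mu'+o(1)$ and $(\M T,T)=\mu'+o(1)$. In (b) and (c) we estimate the first summand; the second follows by transposition.

\textbf{Case 1}: $t\ge4/3$. Let $b=t-1$, so that $\delta^{2}=b/t$. Let $T'$ consist of the terms of $T$ with $\sigma_{i}>1/b$. Put $K'=K+T'$, whose terms are all retained, and $Z=(T-T')_{b}$. Then $\E N\le k+b\|T\|_{*}\le tk$, and $\E(\cE(K'+Z),K')=-|K'|^{2}+o(1)$. So \eqref{avg} gives
\begin{align*}
\E|\cE(K'+Z)Q+K'|^{2}\le\delta^{2}\big(|K'|^{2}+\tau/b\big)-|K'|^{2}+o(1)=\frac{\tau-1-|T'|^{2}}{t}+o(1).
\end{align*}
Hence $\tau\to1$ and $|T'|=o(1)$, and also $\|T'\|_{*}\le b\|T'\|_{F}^{2}=o(k)$. By \eqref{bounded}, deleting $T'$ affects neither criticality nor (b)--(d). We may therefore assume $T'=0$. Then
\begin{align}
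\E|\cE(K+T_{b})Q+K|^{2}&=o(1),\label{e1}\\
\E|\cE(K)Q+\delta^{2}(K+T_{b})|^{2}&\le\delta^{2}-2\delta^{2}+\delta^{4}t/b+o(1)=o(1).\label{e2}
\end{align}
Multiplying the matrix in \eqref{e2} by $R$ gives $\|\M(K)R-\mu L\|_{F}^{2}=o(k)$. Thus $\mu'\to\mu$, and (b) follows because $\|\M(K+T)R\|_{F}^{2}=o(k)$.

Multiplying the matrix in \eqref{e1} by $R$ gives $\E\|\M(K+T_{b})R\|_{F}^{2}=o(k)$. The variance part of this estimate is
\begin{align}\label{e3}
\sum_{i}\sigma_{i}(1-\pi_{i})\|\M(Z_{i})R\|_{F}^{2}=o(k).
\end{align}
To obtain (c), it suffices to show that $J=\{i:\pi_{i}>2/3\}$ has $o(k)$ elements. Given that term $i$ is retained, the mean of $\langle\cE(K+T_{b}),Z_{i}\rangle$ is
\begin{align*}
m_{i}=\langle\M(K+T),Z_{i}\rangle+\frac{(1-\pi_{i})\|\A(Z_{i})\|_{2}^{2}-1}{b}.
\end{align*}
By \eqref{e1} and the inequalities of Bessel and Jensen, $\sum_{i}\pi_{i}m_{i}^{2}=o(k)$. Since $|J|\le3bk/2$, the squares of the first terms sum to $o(k)$ over $J$, by \eqref{bounded}. For $i\in J$ the second term is at most $-1/(3b)$, as $\|\A(Z_{i})\|_{2}^{2}\le2$. Hence $|J|=o(k)$.

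Finally, pairing the matrix in \eqref{e1} with $T_{b}$ gives $\E(\cE T_{b},T_{b})=\mu+o(1)$. Therefore
\begin{align}\label{y1}
\E\B(T_{t-1})=\delta/b-\mu+o(1)=\mu(1-\delta)/\delta+o(1).
\end{align}

\textbf{Case 2}: $0<t<4/3$. We first show that $\mu'\ge\mu-o(1)$. If $t\le1$, Lemma \ref{rip}(i) gives $\mu'\ge1-(2/t-1)\delta-o(1)=\mu-o(1)$. If $t>1$, take $a=1$ and $b=t-1$ in \eqref{avg}:
\begin{align*}
0\le\E|\cE(K)Q-(\mu'-1)K+b\mu'T_{b}|^{2}\le\delta^{2}-(\mu'-1)^{2}-b\mu'^{2}+o(1).
\end{align*}
The quadratic in $\mu'$ on the right has roots $\mu$ and $2/t-\mu>\mu$, so the claim holds again.

Now take $a=b=t/2$. By \eqref{avg}, both
\begin{align}\label{e4}
\E|\cE(T_{b})Q+\delta K_{a}|^{2}\quad\text{and}\quad\E|\cE(K_{a})Q+\delta T_{b}|^{2}
\end{align}
are at most $\delta\big((1+\tau)\mu-2\mu'\big)+o(1)$. Hence $\tau\to1$, $\mu'\to\mu$, and both quantities are $o(1)$. Multiply the first matrix by $R$ and average over the thinning of $K$. Since $\delta/a=\mu$, this gives $\E\|\M(T_{b})R+\mu KR\|_{F}^{2}=o(k)$. The mean part yields (b). The variance part is \eqref{e3}, which yields (c) because $\pi_{i}\le2/3$.

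Pairing the matrices in \eqref{e4} with $T_{b}$ and $K_{a}$, respectively, shows that $\E\B(T_{t/2})$ and $\E\B(K_{t/2})$ tend to $\mu$. By \eqref{var}, $\E\B(K_{a})$ is affine in $1/a$. Its value $1+\delta-\mu'$ at $a=1$ also tends to $\mu$, so it tends to $\mu$ for every fixed $a$. Likewise, $\E\B(T_{b})$ is affine in $1/b$, with slope $\sum_{i}\sigma_{i}\B(Z_{i})\ge-o(1)$. Since $\B(K,T)\to\mu$, \eqref{avg} gives
\begin{align*}
-o(1)\le\E\B(K_{t/4}-T_{3t/4})=\E\B(T_{3t/4})-\mu+o(1).
\end{align*}
So the slope is $o(1)$, and
\begin{align}\label{y2}
\E\B(T_{t/4})=\mu+o(1).
\end{align}

\textbf{Proof of (d).} Take $(a,b)=(1,t-1)$ in Case 1 and $(a,b)=(3t/4,t/4)$ in Case 2. Let $y>0$ be the limit in \eqref{y1} or \eqref{y2}. Thin $D$ with probabilities $a\sigma_{i}(D)$, and put $x=(\M T,D)=O(1)$. Both $|D|$ and $(T,D)$ are $o(1)$, and $(\M D,D)\ge x^{2}/\mu-o(1)$ by the Cauchy--Schwarz inequality. Hence, by \eqref{var},
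\begin{align*}
\E\B(\widehat{D})\le2\delta/a-x^{2}/\mu+o(1),\qquad\E\B(\widehat{D},T_{b})=-x+o(1).
\end{align*}
Applying \eqref{avg} to $\widehat{D}+(x/y)T_{b}$ gives $x^{2}(1/\mu+1/y)\le2\delta/a+o(1)$. In Case 1, where $\mu=1-\delta^{2}$, this reads $x^{2}\le\frac{2\delta}{1+\delta}\mu^{2}+o(1)$. In Case 2 it reads $x^{2}\le\frac23\mu^{2}+o(1)$. Both factors are less than one.
\end{proof}

The next lemma locates $L$ and $R$ from a few small samples of $T$. It combines Maurey's sampling method \cite{P81} with the potential function of matrix multiplicative weights \cite{TRW05}.

\begin{lemma}\label{cover}
Fix $\alpha>0$. Each map in \eqref{seq} has a family $\mathcal{F}_{\alpha}$ of at most $e^{\alpha k\bar n}$ subspaces of $\R^{\bar n}$, each of dimension at most $\alpha\bar n$, with the following property. For every critical sequence, from some index on, there is $F\in\mathcal{F}_{\alpha}$ whose orthogonal projection $P_{F}$ satisfies
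\begin{align*}
\|(I-P_{F})W\|_{F}^{2}\le\alpha k,\qquad W=\begin{pmatrix}L\\R\end{pmatrix}.
\end{align*}
\end{lemma}
\begin{proof}
Fix a small $\zeta>0$. Take $\zeta^{2}$-nets of the spectral unit balls of matrices with $\lfloor2\zeta k\rfloor$ columns and with $n_{1}$ or $n_{2}$ rows. Let $\mathcal{N}$ consist of the products $\zeta^{-1}Y_{1}Y_{2}^{T}$ of their elements. By the volume bound we may assume $|\mathcal{N}|\le(3/\zeta^{2})^{2\zeta k\bar n}$. Define
\begin{align*}
\Phi(Z)=\begin{pmatrix}\mu I&\M(Z)\\ \M(Z)^{T}&\mu I\end{pmatrix},
\end{align*}
and let $\Pi(Z)$ be its spectral projection for $(c_{0},\infty)$. These objects do not depend on $(K,T)$.

We claim that, from some index on, every $\rho\succeq0$ with $\tr\rho=1$ and $\|\rho\|\le1/(\zeta\bar n)$ admits $Z\in\mathcal{N}$ with
\begin{align}\label{step}
\tr(\rho\Pi(Z))\ge c\sqrt{\zeta},\qquad\|\Pi(Z)W\|_{F}^{2}\le C\zeta^{2}k.
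\end{align}
Let $\rho_{12}$ be the off-diagonal block of $\rho$ and put $D=2k\rho_{12}$. Then $\|D\|_{*}\le k$, $\|D\|\le2k/(\zeta\bar n)=o(1)$, and $\tr(\rho\Phi(Z))=\mu+(\M Z,D)$. Part (d) of Lemma \ref{rigid} holds for every sequence of such $D$, and hence uniformly in $\rho$. So $\tr(\rho\Phi(T_{\zeta}))$ has mean at least $4c_{0}-o(1)$. Its second moment is at most $C/\zeta$, by \eqref{bounded} and \eqref{var}.

By (b), (c) and \eqref{var}, $\E\|\Phi(T_{\zeta})W\|_{F}^{2}=o(k)$. Thus, with probability $1-o(1)$, we have $\rank T_{\zeta}\le2\zeta k$ and $\|\Phi(T_{\zeta})W\|_{F}^{2}\le\zeta^{2}k$. Some realization with these two properties has $\tr(\rho\Phi(T_{\zeta}))\ge3c_{0}$. As $\zeta T_{\zeta}$ is a partial isometry, there is $Z\in\mathcal{N}$ with $\|Z-T_{\zeta}\|\le2\zeta$. For small $\zeta$ this difference has rank at most $k$, and \eqref{bounded} gives
\begin{align*}
\tr(\rho\Phi(Z))\ge2c_{0},\qquad\|\Phi(Z)W\|_{F}^{2}\le C\zeta^{2}k.
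\end{align*}
The second part of \eqref{step} follows. Since $\|Z\|_{F}^{2}\le2k/\zeta$, \eqref{bounded} shows that the $k$ largest eigenvalues of $\Phi(Z)$ sum to at most $Ck/\sqrt\zeta$, and that the others are at most $C/\sqrt\zeta$. Hence
\begin{align*}
2c_{0}\le c_{0}+C\zeta^{-1/2}\tr(\rho\Pi(Z))+C\zeta^{-3/2}k/\bar n.
\end{align*}
The last term is $o(1)$, so \eqref{step} is proved.

Start from $S=0$. While $\tr e^{-S}\ge\zeta\bar n$, apply \eqref{step} to $\rho=e^{-S}/\tr e^{-S}$ and add $\Pi=\Pi(Z)$ to $S$. The Golden--Thompson inequality gives
\begin{align*}
\tr e^{-S-\Pi}\le\tr\big(e^{-S}(I-\Pi/2)\big)\le(1-c\sqrt\zeta/2)\tr e^{-S}.
\end{align*}
So the process stops within $g=\lceil C\zeta^{-1/2}\log(1/\zeta)\rceil$ steps. Let $F$ be spanned by the eigenvectors of the final $S$ with eigenvalue at most $1$. Then
\begin{align*}
\dim F\le e\zeta\bar n,\qquad\|(I-P_{F})W\|_{F}^{2}\le\tr(W^{T}SW)\le Cg\zeta^{2}k.
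\end{align*}
Let $\mathcal{F}_{\alpha}$ contain all subspaces of dimension at most $e\zeta\bar n$ that arise in this way from a list of at most $g$ elements of $\mathcal{N}$. For large $k$, $\log|\mathcal{F}_{\alpha}|\le Cg\zeta\log(1/\zeta)k\bar n$; at the earlier indices we take $\mathcal{F}_{\alpha}$ empty. Since $g\zeta\log(1/\zeta)\to0$ as $\zeta\to0$, a small enough $\zeta$ meets all requirements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Decreasing $\eta$ only weakens the assertion about \eqref{local}. Once $\eta\le\min\{t/2,(1-\delta)/2\}$, the error estimates follow from it by Lemma \ref{error}. Suppose that this assertion fails for $\eta=1/j$, for all large $j$. The counterexamples form a sequence \eqref{seq}.

Embed $U$ and $V$ in the first $n_{1}$ and the last $n_{2}$ coordinates of $\R^{\bar n}$, respectively. By Lemma \ref{haar} and a union bound, with probability at least $1-2e^{-\alpha k\bar n}$,
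\begin{align}\label{avoid}
\max\{\|P_{F}U\|_{F}^{2},\|P_{F}V\|_{F}^{2}\}\le12\alpha k\bar n/\nu\le48\gamma\alpha k\quad\text{for all }F\in\mathcal{F}_{\alpha}.
\end{align}
For large $j$ we have $2\sqrt{j}\,e^{-k\bar n/\sqrt j}<e^{-kn_{1}/j}$. We can therefore fix a pair $(U,V)$ that violates \eqref{local} and satisfies \eqref{avoid} for all $\alpha=1/i$ with $1\le i\le\sqrt j$. Apply Lemma \ref{cover} for each fixed $\alpha=1/i$ and let $i\to\infty$. It follows that every critical sequence satisfies
\begin{align}\label{orth}
\|U^{T}L\|_{F}^{2}+\|V^{T}R\|_{F}^{2}=o(k).
\end{align}

Choose $X_{0}=USV^{T}$ and $H\ne0$ with
\begin{align}\label{violate}
\|X_{0}+H\|_{*}-\|X_{0}\|_{*}+j\sqrt{k}\|\A(H)\|_{2}<\|H\|_{*}/j.
\end{align}
Scale both so that $K=H_{[k]}=L\Sigma R^{T}$ has $|K|=1$, and put $T=H-K$. Then $\|T\|\le1$. By \eqref{mirsky}, $\|T\|_{*}\le\frac{j+1}{j-1}\|K\|_{*}$ and $\|\A(H)\|_{2}=o(\sqrt{k})$. Thus $(K,\frac{j-1}{j+1}T)$ is critical. Using $\|H\|_{F}=O(\sqrt k)$, Lemma \ref{rigid}(a) and \eqref{orth}, we get
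\begin{align*}
\|P_{1}HP_{2}\|_{*}\ge\langle P_{1}LR^{T}P_{2},H\rangle=k-o(k),\qquad\|U^{T}KV\|_{*}=o(k).
\end{align*}
Now \eqref{pinch} and \eqref{violate} force
\begin{align}\label{last}
\|T_{[k]}\|_{*}\ge\|U^{T}TV\|_{*}\ge k-o(k).
\end{align}
Let $K'$ be the partial isometry formed by the singular vectors of $H$ numbered $k+1,\dots,2k$. Since $\|T\|\le1$ and $\|T\|_{*}\le k+o(k)$, \eqref{last} gives $\|T-K'\|_{F}^{2}\le\|T-K'\|_{*}=o(k)$. By \eqref{bounded}, the sequence $(K',LR^{T})$ is also critical. Applying \eqref{orth} to it gives $\|U^{T}K'V\|_{*}=o(k)$, and so $\|U^{T}TV\|_{*}=o(k)$. This contradicts \eqref{last}.
\end{proof}

\section{An explicit RIC condition of optimal order for $0<t\le1$}\label{s4}
For small $t$, a different argument gives explicit constants and an unbounded gain over \eqref{sharp}. In this section $\gamma=n_{2}/n_{1}$, $p=\lfloor s/2\rfloor$ and $q=\lceil s/2\rceil$. We first represent a matrix as the mean of a random matrix with a short description. The Gaussian perturbation of the factors is borrowed from the PAC-Bayesian method, as used by Catoni and Giulini \cite{CG17}. We write $\mathrm{KL}$ for relative entropy.

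\begin{lemma}\label{repr}
Let $s\ge2$, $\delta_{s}\le\delta$ with $0<\delta\le1/3$, and $\omega=2.5\delta/\sqrt q$. There are a probability measure $\mathsf{P}_{0}$ and a matrix-valued function $G$ with the following property. If
\begin{align*}
N(H):=\frac{\|H\|_{*}}{(1-\delta)\sqrt p}+\frac{4}{\delta}\|\A(H)\|_{2}=1,
\end{align*}
then some measure $\mathsf{P}$ with $\mathrm{KL}(\mathsf{P}\|\mathsf{P}_{0})\le3pn_{2}/2$ satisfies $\E_{\mathsf{P}}G=H$ and
\begin{align}\label{second}
\E_{\mathsf{P}}\|GB\|_{F}^{2}\le r\omega^{2}\|B\|^{2}\quad\text{for every }B\text{ with }r\ge q\text{ columns}.
\end{align}
The same bound holds for $G^{T}$. In particular, $\E_{\mathsf{P}}\|G\|_{F}^{2}\le n_{1}\omega^{2}$ and $\|H_{[q]}\|_{F}^{2}\le q\omega^{2}$.
\end{lemma}
\begin{proof}
Let $\mathsf{P}_{0}$ be the standard Gaussian law on $\R^{m}\times\R^{n_{1}\times p}\times\R^{n_{2}\times p}$, and put
\begin{align*}
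G(\xi_{0},\xi_{1},\xi_{2})=\frac{\delta}{4\sqrt{pn_{2}}}\A^{*}(\xi_{0})-\frac{\cE(\xi_{1}\xi_{2}^{T})}{\sqrt{pn_{1}n_{2}}}=:G_{0}-G_{1}.
\end{align*}
In Lemma \ref{rip}(iv) we have $w\le1$. Select block $i$ with probability $\|H_{i}\|_{F}/w$. Write $wH_{i}/\|H_{i}\|_{F}=Y_{1}Y_{2}^{T}$ with $Y_{2}^{T}Y_{2}=I_{p}$ and $\|Y_{1}\|_{F}\le1$. Let $\mathsf{P}$ be the resulting mixture of the translates of $\mathsf{P}_{0}$ by
\begin{align*}
\big(4\sqrt{pn_{2}}\,\A(H)/\delta,\ \sqrt{pn_{1}}\,Y_{1},\ \sqrt{n_{2}}\,Y_{2}\big).
\end{align*}
Each translation has squared norm at most $3pn_{2}$, so convexity gives the entropy bound. Also $\E G=\M(H)-\cE(H)=H$.

Let $\|B\|\le1$. Every matrix $Y$ satisfies $\|YB\|_{F}^{2}\le(r/q)\|Y_{[q]}\|_{F}^{2}$. Since $\E\|\xi_{1}\xi_{2}^{T}\|_{F}^{2}\le4pn_{1}n_{2}$, Lemma \ref{rip}(iii) gives $\E\|G_{1}B\|_{F}^{2}\le4r\delta^{2}/q$. For a standard Gaussian vector $\bm{g}$, the rank-one RIP gives $\E\|\A^{*}(\bm{g})B\|_{F}^{2}\le(1+\delta)n_{2}r$. Using $\|\A(H)\|_{2}\le\delta/4$ and $q\le2p$, we obtain
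\begin{align*}
\E\|G_{0}B\|_{F}^{2}\le(1+\delta)\frac{\delta^{2}}{16}\Big(\frac rq+\frac rp\Big)\le\frac{r\delta^{2}}{4q}.
\end{align*}
Minkowski's inequality proves \eqref{second}, and the same estimates apply to $G^{T}$. The last two assertions follow by taking $B=I_{n_{1}}$ for $G^{T}$, and by Jensen's inequality.
\end{proof}

\begin{theorem}\label{small}
Let $2\le tk\le k\le n_{1}/2500$, and suppose that
\begin{align}\label{sqrt}
\delta_{tk}\le\frac{1}{2500}\sqrt{\frac{t}{\gamma}}.
\end{align}
Then, with probability at least $1-2\exp(-k\sqrt{tn_{1}n_{2}})$, a uniform pair satisfies \eqref{local} with $\kappa=1/4$ and $\beta=2400\sqrt{\gamma}$. The estimates of Lemma \ref{error} then hold with these constants.
\end{theorem}

\begin{remark}
For fixed $\gamma$, the bound \eqref{sqrt} exceeds $\delta^{*}(t)$ by a factor of order $t^{-1/2}$ as $t\to0$. We have not optimized the numerical constants, so this gain appears only for very small $t$. The resulting constants in the prediction and nuclear norm errors depend only on $\gamma$. The Frobenius estimate in \eqref{goal} carries the additional factor $1+\sqrt{\delta_{tk}/t}$.
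\end{remark}

\begin{remark}
The order $\sqrt t$ is optimal for any recovery method. Take $m=kn_{2}-1$ measurements with independent $N(0,1/m)$ entries. The unit-norm matrices of rank at most $s$ have Gaussian width at most $2\sqrt{sn_{2}}$. The matrix deviation inequality \cite[Theorem 9.1.1]{V18} therefore bounds $\E\sup_{Z}|\|\A(Z)\|_{2}-1|$ over this set by $C\sqrt{sn_{2}/m}$. So some realization has $\delta_{tk}\le C\sqrt t$, with $C$ absolute. By counting dimensions, every frame $U$ admits $B_{0}\ne0$ with $\A(UB_{0}^{T})=0$. A method recovers $UB^{T}$ for at most one $B$ on each line parallel to $B_{0}$. By Fubini's theorem, it cannot succeed on a set of $B$ of positive measure.
\end{remark}

\begin{proof}[Proof of Theorem \ref{small}]
We may replace $t$ by $s/k$. Let $\delta$ be the right side of \eqref{sqrt}, and put $d=3p\gamma$ and $z=n_{1}\sqrt{kd}\ge k\sqrt{tn_{1}n_{2}}$. For an SVD $H=\sum_{i}\sigma_{i}\bm{x}_{i}\bm{y}_{i}^{T}$, define
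\begin{align*}
\phi_{U}=\sum_{i}\sigma_{i}\|U^{T}\bm{x}_{i}\|_{2}^{2},\qquad\phi_{V}=\sum_{i}\sigma_{i}\|V^{T}\bm{y}_{i}\|_{2}^{2}.
\end{align*}
Then $\|U^{T}HV\|_{*}\le(\phi_{U}+\phi_{V})/2$. Pairing $P_{1}HP_{2}$ with $\sum_{i}\bm{x}_{i}\bm{y}_{i}^{T}$ gives $\|P_{1}HP_{2}\|_{*}\ge\|H\|_{*}-\phi_{U}-\phi_{V}-\|U^{T}HV\|_{*}$. So the right side of \eqref{pinch} is at least $\|H\|_{*}-2\phi_{U}-2\phi_{V}$. It suffices to show that, with probability at least $1-e^{-z}$,
\begin{align}\label{phi}
\phi_{U}\le\tfrac{3}{16}\|H\|_{*}+600\sqrt{\gamma k}\,\|\A(H)\|_{2}\quad\text{for all }H.
\end{align}
The proof for $\phi_{V}$ is the transposed one.

\textbf{Step 1}: the good event. We use the method of mixtures for self-normalized sums, as in \cite{APS11}. For $q\le r\le k$ and $j\ge1$, put $\tau=(\omega/j)\sqrt{r/d}$. Let $\mathcal{O}_{r}$ be a $0.1$-net of the spectral unit ball of $\R^{k\times r}$, with at most $21^{kr}$ elements. Let $\bar G$ be the average of $j$ independent copies of $G$. For $O\in\mathcal{O}_{r}$ define
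\begin{align*}
\Theta&=\max_{B}\big\{2\langle UO,\bar GB\rangle-\|\bar GB\|_{F}^{2}-\tau^{2}\|B\|_{F}^{2}\big\},\\
\Psi&=\frac{\nu}{2}\Theta-\frac r2\log\det(I+\tau^{-2}\bar G^{T}\bar G).
\end{align*}
Lemma \ref{haar} gives $\E_{U}\exp(\nu\langle UO,\bar GB\rangle-\nu\|\bar GB\|_{F}^{2}/2)\le1$. Integrating over $B$ with independent $N(0,1/(\nu\tau^{2}))$ entries gives $\E_{U}e^{\Psi}\le1$. By Markov's inequality, with probability at least $1-e^{-z}$,
\begin{align*}
\sum_{r,j}\sum_{O\in\mathcal{O}_{r}}2^{-j}42^{-kr}\,\E_{\mathsf{P}_{0}^{\otimes j}}e^{\Psi}\le e^{z}.
\end{align*}
Fix such a $U$, and take any $H$ with $N(H)=1$. From now on, expectations are under $\mathsf{P}^{\otimes j}$, with $\mathsf{P}$ from Lemma \ref{repr}. Concavity of $\log\det$ and the bound $\log(1+x^{2})\le x$ for $x\ge0$ give
\begin{align*}
\E\log\det(I+\tau^{-2}\bar G^{T}\bar G)\le\frac{\|H\|_{*}}{\tau}+\frac{n_{1}\omega^{2}}{j\tau^{2}}=\frac{\|H\|_{*}}{\tau}+\frac{jdn_{1}}{r}.
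\end{align*}
The Donsker--Varadhan inequality $\E\Psi\le j\,\mathrm{KL}(\mathsf{P}\|\mathsf{P}_{0})+\log\E_{\mathsf{P}_{0}^{\otimes j}}e^{\Psi}$ now yields, for all $r,j,O$,
\begin{align}\label{upper}
\nu\E\Theta\le2jdn_{1}+2j\log2+r\|H\|_{*}/\tau+8kr+2z.
\end{align}

\textbf{Step 2}: one level of the spectrum. Let $L\Sigma R^{T}$ be the part of the SVD of $H$ with singular values above $\theta$. Let $r(\theta)$ be its rank and put $f(\theta)=\|L^{T}U\|_{F}^{2}\le\min\{k,r(\theta)\}$. Suppose that
\begin{align*}
\theta_{0}:=\frac{\|H\|_{*}}{16k}\le\theta<\sigma_{q},
\end{align*}
and note that $\sigma_{q}\le\omega$. Choose $r=\min\{k,r(\theta)\}\ge q$ and $j=\lceil(\omega/\theta)\sqrt{r/d}\,\rceil$, so that $\tau\le\theta$. Since $L^{T}U$ has rank at most $r$, some $O\in\mathcal{O}_{r}$ satisfies $\|L^{T}UO\|_{F}^{2}\ge0.81f(\theta)$. Insert $B=\frac12R\Sigma^{-1}L^{T}UO$ in $\Theta$. As $\|B\|\le1/(2\theta)$, \eqref{second} gives
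\begin{align*}
\E\Theta\ge\tfrac12\|L^{T}UO\|_{F}^{2}-\frac{r\omega^{2}}{4j\theta^{2}}\ge0.405f(\theta)-\frac{jd}{4}.
\end{align*}
Together with \eqref{upper}, $\nu\ge0.999n_{1}$ and $n_{1}\ge5000$, this shows that
\begin{align*}
f(\theta)\le5.7jd+\frac{2.5}{n_{1}}\big(r\|H\|_{*}/\tau+8kr+2z\big).
\end{align*}
The choice of $j$ and the range of $\theta$ give
\begin{align*}
jd\le\frac{\omega}{\theta}\sqrt{rd}+d,\qquad\frac{r\|H\|_{*}}{\tau}\le16k(r+\sqrt{rd})\le k(24r+8d).
\end{align*}
Thus $f(\theta)\le6(\omega/\theta)\sqrt{rd}+0.032r+6d+5\sqrt{kd}$. Because $f\le k$, we may replace $6d$ by $\min\{k,6d\}\le3\sqrt{kd}$. Hence
\begin{align}\label{level}
f(\theta)\le\frac{6\omega}{\theta}\sqrt{r(\theta)d}+0.032\,r(\theta)+8\sqrt{kd}.
\end{align}

\textbf{Step 3}: integration. We have $\phi_{U}=\int_{0}^{\infty}f(\theta)\,\mathrm{d}\theta$ and $\|H\|_{*}=\int_{0}^{\infty}r(\theta)\,\mathrm{d}\theta$. The range $\theta<\theta_{0}$ contributes at most $\|H\|_{*}/16$ to $\phi_{U}$. The range $\theta\ge\sigma_{q}$ contributes at most $\|H_{[q]}\|_{*}\le q\omega\le\omega\sqrt{kd}$. On the remaining range we use \eqref{level} and the Cauchy--Schwarz bound
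\begin{align*}
\int_{\theta_{0}}^{\infty}\frac{\sqrt{r(\theta)}}{\theta}\,\mathrm{d}\theta\le\sqrt{\|H\|_{*}/\theta_{0}}=4\sqrt k.
\end{align*}
By homogeneity, every $H$ satisfies
\begin{align*}
\phi_{U}\le0.1\|H\|_{*}+33\omega\sqrt{kd}\,N(H)\le0.1\|H\|_{*}+143\,\delta\sqrt{\gamma kp/q}\,N(H).
\end{align*}
Since $q\ge tk/2$, the total coefficient of $\|H\|_{*}$ is at most $0.1+143\sqrt2/2499<3/16$. The coefficient of $\|\A(H)\|_{2}$ is at most $572\sqrt{\gamma k}$. This proves \eqref{phi}.
\end{proof}

\section{Conclusion and future work}\label{s5}
At every order $t>0$, the RNNM model remains robust strictly above the sharp RIC bound, apart from an exponentially small set of singular subspaces. For small $t$ and bounded aspect ratio, the admissible RIC has order exactly $\sqrt t$. We have not determined the largest margin $\eta$ at any fixed $t$, and an explicit value at $t=2$ would be of interest. It also remains open whether Theorem \ref{main} extends to small ranks, and how the best condition depends on the aspect ratio.

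\end{document}
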